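\documentclass[a4paper]{article}
\usepackage[margin=3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumerate}
\usepackage{hyperref}

\def\R{{\mathbb R}}
\def\N{{\mathbb N}}
\def\S{{\mathbb S}}
\def\E{{\mathbb E}}
\def\P{{\mathbb P}}
\def\B{{\mathcal B}}
\def\F{{\mathcal F}}
\def\O{{\mathcal O}}
\def\Ot{\widetilde{\mathcal O}}
\def\eps{\varepsilon}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Diag}{Diag}

\newtheorem{theorem}{\bf Theorem}[section]
\newtheorem{lemma}[theorem]{\bf Lemma}
\newtheorem{corollary}[theorem]{\bf Corollary}
\newtheorem{remark}[theorem]{\bf Remark}
\newtheorem{assumption}[theorem]{\bf Assumption}

\begin{document}

\title{The optimal number of eigenvector computations\\ for solving semidefinite programs in nonsmooth form}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\small
We study semidefinite programs with $m$ matrix inequalities of size $s$, written as constraints on largest eigenvalues.
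In one step, a method may compute a leading eigenvector of each matrix, after a rank-one perturbation if it wishes, together with the corresponding subgradient.
Subgradient methods reach accuracy $\eps$ in $\O(\eps^{-2})$ steps, and smoothing costs the equivalent of about $s/\eps$ steps.
We prove that the optimal dimension-free number of steps is of order $\min\{\eps^{-2},\sqrt s/\eps,s^2\}$, up to a factor $\sqrt{\log(ms)}$.
The upper bound comes from a primal-dual subgradient method with a matrix multiplier.
The lower bound holds for all adaptive randomized methods.
A variant of the method uses $\Ot(s+s^{3/5}/\eps)$ matrix-vector products.
\end{abstract}

\tableofcontents

\section{Introduction}

Given a closed convex set $D\subset\R^n$, symmetric matrices $C_i\in\S^{s_i}$ with $s_i\le s$, and linear maps $\B_i:\R^n\to\S^{s_i}$, we study the eigenvalue optimization problem (EOP):
\begin{equation}\label{eq:EOP}
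f^\star=\min_{y\in D}f(y)\,,\qquad f(y)=\max_{1\le i\le m}\lambda_{\max}(M_i(y))\,,\qquad M_i(y)=C_i+\B_iy\,.
\end{equation}
Its constrained counterpart is a semidefinite program (SDP) in nonsmooth form:
\begin{equation}\label{eq:SDP}
p^\star=\inf_{y\in\R^n}\{c^\top y\ :\ \lambda_{\max}(M_i(y))\le0\,,\ i=1,\dots,m\,,\quad Ay=b\}\,.
\end{equation}
Dinh and Mai \cite{dinhmai} give \eqref{eq:SDP} as their example of a convex problem whose values and subgradients are costly, since each evaluation is an eigenvector computation.
They argue that in this situation subgradient methods, with the optimal rate $\O(\eps^{-2})$, are preferable to bundle and smoothing methods.
That rate is optimal over all Lipschitz convex functions \cite{NY}.
We ask how many eigenvector computations are needed when the function is a largest eigenvalue.

The known methods fall into three groups:
\begin{enumerate}[(a)]
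\item Subgradient and bundle methods.
The methods in \cite{nesterovbook,metel,dinhmai} need $\O(\eps^{-2})$ evaluations at best.
The spectral bundle method \cite{HR} and Frank--Wolfe methods for the dual problem have better rates under growth or complementarity conditions \cite{DG,garber16,garber26}.
\item Smoothing and mirror-prox \cite{nesterov07,nemirovski04}.
These take $\Ot(1/\eps)$ iterations, but every iteration uses all $s$ eigenvectors.
\item Randomized low-rank methods.
Sketches of the matrix exponential \cite{BBN,CDST} use $\Ot(\eps^{-2})$ vectors in total.
D'Aspremont and El Karoui \cite{DE} smooth $\lambda_{\max}$ by random rank-one perturbations.
Their method takes $\O(\sqrt s/\eps)$ iterations, but it has to average samples in each of them and computes $\O(\max\{\eps^{-2},\sqrt s/\eps\})$ eigenvectors.
\end{enumerate}
We impose only the following normalization:
\begin{assumption}\label{ass:norm}
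The set $D$ is nonempty and lies in the unit ball, and $\|\B_iy\|\le\|y\|_2$ for all $i$ and $y$, where $\|\cdot\|$ is the spectral norm.
\end{assumption}
For radius $R$ and Lipschitz constant $L$, one replaces $\eps$ by $\eps/(LR)$.
The available lower bounds do not settle the question:
\begin{itemize}
\item The polyhedral example of Nemirovski and Yudin \cite{NY} is a diagonal pencil.
It gives $\min\{s,\eps^{-2}\}$ for methods that see only values and subgradients.
\item Lower bounds for linear systems and matrix games \cite{nemirovski92,BHSW,DEM,WF} allow arbitrary products with an operator and its adjoint.
They therefore apply to smoothing, and cannot give more than $\Ot(1/\eps)$ for \eqref{eq:EOP}.
\item Lower bounds for rank-one (Kronecker) queries are proved in \cite{MSW}.
They concern estimation problems such as the spectral norm, and require the queries to be well conditioned.
\end{itemize}
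At $\eps=1/s$, for instance, these results leave everything between $s$ and $s^2$ open.
The answer there turns out to be $s^{3/2}$.

\paragraph{Contribution.}
We show that the complexity of \eqref{eq:EOP} is
\begin{equation}\label{eq:answer}
\min\{\eps^{-2}\,,\ \sqrt s/\eps\,,\ s^2\}\,,
\end{equation}
up to a factor $\O(\sqrt{\log(ms)})$ (Theorem \ref{theo:main}). The proof has two parts:
\begin{enumerate}
\item Section \ref{sec:rpds} gives a method with error $\O(\sqrt{s\log(2ms)}/K)$ after $K\ge s$ evaluations.
It needs no strong duality, eigenvalue gap or low-rank solution, and it stores no bundle.
\item Section \ref{sec:lb} shows that every method has worst-case error of order at least $\sqrt s/K$, for all $K$ between $s$ and a constant times $s^2$.
\end{enumerate}
Thus subgradient methods have the optimal order when $\eps\ge s^{-1/2}$, and at higher accuracy they lose a factor of about $1/(\eps\sqrt s)$ or more.
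Section \ref{sec:comparison} combines the two parts and transfers them to \eqref{eq:SDP}.

\section{Preliminaries}

We write $\|\cdot\|_F$ and $\|\cdot\|_*$ for the Frobenius and nuclear norms, $\langle X,Y\rangle=\tr(XY)$, and $\mu_+=\max\{\mu,0\}$.
The symbol $\Ot$ hides powers of $\log(ms/\eps)$.
Let $M(y)=\Diag(M_1(y),\dots,M_m(y))$, so that $f(y)=\lambda_{\max}(M(y))$.
For a symmetric matrix $Z$ with diagonal blocks $Z_i$, put $\B^*Z=\sum_i\B_i^*Z_i$.
Assumption \ref{ass:norm} gives $\|\B^*Z\|_2\le\|Z\|_*$.

A method knows $D$ and the dimensions, and it learns about $C_i$ and $\B_i$ through \emph{calls}.
A call takes $y\in\R^n$ and vectors $u_i\in\R^{s_i}$. For each $i$ it returns:
\begin{itemize}
\item the largest eigenvalue of $M_i(y)+u_iu_i^\top$, a corresponding unit eigenvector $v_i$, and the subgradient $\B_i^*(v_iv_i^\top)$;
\item the two products $M_i(y)u_i$ and $\B_i^*(u_iu_i^\top)$.
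\end{itemize}
Ties between eigenvectors are broken by a rule that depends only on the perturbed matrix.
With $u_i=0$, a call is the evaluation made in one iteration of the methods in \cite{dinhmai}.
The first item is the operation used in \cite{DE}.
The second consists of the elementary operations from which a Lanczos implementation builds the first.
The method may do any computation between calls.

We use the following known facts. In (F2) and (F3), $G$ is an $a\times b$ matrix with independent standard normal entries.
\begin{enumerate}[(F1)]
\item The function $\log\tr\exp(\cdot)$ is convex on symmetric matrices, and $\tr\exp(X+Y)\le\langle\exp X,\exp Y\rangle$ (the Golden--Thompson inequality) \cite{bhatia,nesterov07}.
\item $\P(\|G\|>\sqrt a+\sqrt b+t)\le\exp(-t^2/2)$ for $t\ge0$ \cite{DS}.
\item $\E(GG^\top)^{-1}=I/(b-a-1)$ if $b\ge a+2$ \cite{muirhead}.
\item Any $l\ge\nu$ real polynomials of degree at most two in $\nu$ variables realize at most $(8\mathrm e\,l/\nu)^\nu$ sign vectors in $\{-1,1\}^l$ \cite{warren}.
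\item For a positive definite matrix of size $a$ and $\theta,\delta\in(0,1)$, the Lanczos method with a random start and $\O(\theta^{-1/2}\log(2a/\delta))$ products finds a unit vector with Rayleigh quotient at least $(1-\theta)\lambda_{\max}$, with probability at least $1-\delta$ \cite{KW}.
\end{enumerate}

\section{Rank-one primal-dual subgradient method (RPDS)}
\label{sec:rpds}

Dinh and Mai observe in their experiments that one multiplier per constraint works better than a single multiplier for the maximum of the constraints.
We go further and keep a matrix multiplier $X=\Diag(X_1,\dots,X_m)$.
It is updated once in every epoch of $\ell$ iterations.
Within an epoch it serves as a source of rank-one perturbations.

We write \eqref{eq:EOP} as the minimization of $t$ subject to $M(y)-tI\preceq0$, in the variable $x=(y,t)$.
Let $t_0$ satisfy $|t_0-f^\star|\le2$. The value $t_0=f(0)$, which costs one call, will do.
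Let $\Pi$ be the projection onto $D\times[t_0-2,t_0+2]$.
\begin{align}
\label{alg:rpds}
\framebox{
\parbox{12.5cm}{
\begin{center}\textbf{RPDS}\end{center}
\small
Initialization: $\ell,E\in\N$; $K=\ell E$; $\rho=(2\ell\log(2ms))^{-1/2}$; $\alpha=\rho/4$; $\beta=1/(20\rho)$; $w^{(0)}=(0,t_0)$; $Y^{(0)}=0$.\\[2pt]
For $e=0,1,\dots,E-1$ do:
\begin{enumerate}
\item $X=\exp(Y^{(e)})/\tr\exp(Y^{(e)})$; $\lambda_i=\tr X_i$; $G=\B^*X$.
\item For $k=e\ell,\dots,(e+1)\ell-1$ do:
\begin{enumerate}
\item $x^{(k)}=(y^{(k)},t^{(k)})=\Pi\big(w^{(k)}-\alpha(G,0)\big)$;
\item draw $u_i$ from an orthonormal eigenbasis of $X_i/\lambda_i$, with the eigenvalues as probabilities, and set $U=\Diag(\lambda_iu_iu_i^\top)$;
\item find a leading eigenpair $(\mu_i,v_i)$ of $M_i(y^{(k)})-t^{(k)}I+\rho u_iu_i^\top$, and an index $j$ with the largest $\mu_j$;
\item if $\mu_j<5\rho$, set $Z=\Diag(\lambda_i\rho^{-1}(\mu_i)_+v_iv_i^\top)$;\\
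otherwise let $Z$ have $j$th block $2v_jv_j^\top$ and all other blocks zero;
\item $w^{(k+1)}=x^{(k)}-\alpha\big(\B^*(Z-U),\,1-\tr Z\big)$.
\end{enumerate}
\item $Y^{(e+1)}=Y^{(e)}+\beta M\big(\frac1\ell\sum_{k=e\ell}^{(e+1)\ell-1}y^{(k)}\big)$.
\end{enumerate}
Output: $\overline y=\frac1K\sum_{k=0}^{K-1}y^{(k)}$.
}}
\end{align}
An inner iteration makes one call, at $(y^{(k)},\sqrt\rho\,u_i)$.
Step 1 makes $s$ calls, one for each eigenvector of the blocks $X_i$, and Step 3 makes $s$ calls, one for each column.
With $\ell=s$ the total is at most $3K+1$.
The memory is $\O(n+\sum_is_i^2)$.

\begin{remark}
Several ingredients of \eqref{alg:rpds} are known.
Steps 1 and 3 are matrix multiplicative weights \cite{AK}.
The vector $G$ is a control variate as in \cite{JZ}.
Carmon, Jin, Sidford and Tian \cite{CJST} used such variance reduction to gain a square-root factor for matrix games, by sampling rows.
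The two half-steps (a) and (e) follow optimistic gradient descent \cite{RS}.
Garber \cite{garber16} perturbs a matrix by a sampled rank-one component of the iterate in a Frank--Wolfe method.
The new point is Lemma \ref{lem:gain}: a single perturbed eigenvector compensates both for the variance of the primal step and for the second-order error of the dual step.
\end{remark}

\begin{theorem}\label{theo:rpds}
Let Assumption \ref{ass:norm} hold for problem \eqref{eq:EOP}.
The output of method \eqref{alg:rpds} lies in $D$ and satisfies
\begin{equation}\label{eq:rate}
\E f(\overline y)-f^\star\le\frac{29\sqrt{\ell\log(2ms)}}{K}\,.
\end{equation}
With $\ell=s$, the expected error is at most $\eps$ after $\O\big(s+\sqrt{s\log(2ms)}/\eps\big)$ calls.
\end{theorem}

Exact eigenvectors are not essential.
By a \emph{product} we mean one evaluation of $M(y)u$ or of $\B^*(uu^\top)$, where $u\in\R^{s_1+\dots+s_m}$.

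\begin{theorem}\label{theo:products}
Let Assumption \ref{ass:norm} hold, and let $\|C_i\|\le1$ for all $i$.
A variant of method \eqref{alg:rpds} with $\ell=\lceil s^{4/5}\rceil$ reaches expected error $\eps\in(0,1/2)$ with $\Ot(s+s^{3/5}/\eps)$ products and no other access to the data.
It runs for $\Ot(1+s^{-2/5}/\eps)$ epochs.
\end{theorem}

Both theorems are proved in Appendix \ref{app:rpds}.

\section{Lower complexity bound (LB)}
\label{sec:lb}

The hard instance is a nearly square Gaussian linear system whose residual is measured in the spectral norm.
Let $q,T\in\N$ and put
\begin{equation}
d=q^2\,,\qquad n=d+\Big\lfloor\frac{d}{2000\,T}\Big\rfloor\,,\qquad\tau=\frac1{1000\sqrt T}\,.
\end{equation}
We identify $\R^d$ with $\R^{q\times q}$ and fix a unit vector $r_0\in\R^d$.
Let $H\in\R^{d\times n}$ have independent centered normal entries of variance $1/d$.
Take $m=1$, let $D$ be the unit ball, and define
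\begin{equation}\label{eq:hard}
M(y)=\frac14\begin{bmatrix}0&Hy-\tau r_0\\(Hy-\tau r_0)^\top&0\end{bmatrix}\in\S^{2q}\,.
\end{equation}
For $u=(u',u'')\in\R^q\times\R^q$ we then have
\begin{equation}\label{eq:hard.prop}
f(y)\ge\frac{\|Hy-\tau r_0\|_2}{4\sqrt q}\qquad\text{and}\qquad\B^*(uu^\top)=\tfrac12H^\top(u'u''^\top)\,.
\end{equation}
So a call can be answered by applying $H$ to one vector and $H^\top$ to two matrices of rank at most one.

A Krylov method would need about $T$ products with $H$ and $H^\top$ to reduce the residual by a factor $\sqrt T$.
We show that it takes about $q$ rank-one products with $H^\top$ to make the progress of one Krylov step, however they are chosen.

\begin{theorem}\label{theo:lb}
There are absolute constants $c_0,c_1,q_0>0$ such that the following holds for $q\ge q_0$, $1\le T\le c_0q$ and $K=\lfloor c_0q\rfloor T$.
\begin{enumerate}[(i)]
\item With probability at least $0.99$, instance \eqref{eq:hard} satisfies Assumption \ref{ass:norm} and has $f^\star=0$.
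\item For every deterministic method making at most $(K-1)/3$ calls, the output $\hat y\in\R^n$ satisfies
\begin{equation}
f(\hat y)\ge\frac{c_1}{T\sqrt q}\qquad\text{with probability at least }0.9\,.
\end{equation}
\end{enumerate}
Part (ii) remains true if each call reveals the whole matrix $M(y)$, and then $\B^*(uu^\top)$ for two vectors $u$ chosen by the method.
\end{theorem}

The theorem makes no assumption on the span or the conditioning of the queries.
Its proof is in Appendix \ref{app:lb} and rests on Lemmas \ref{lem:window} and \ref{lem:certificate}.
As in \cite{BHSW,WF}, we use the fact that the unexplored part of a Gaussian matrix is again Gaussian.

\section{Comparison of methods}
\label{sec:comparison}

Let $\mathcal N(\eps,s,m)$ be the least $N$ with the following property.
For every $n$ and $D$, some randomized method makes at most $N$ calls and, on every instance satisfying Assumption \ref{ass:norm}, returns $y\in D$ with $f(y)\le f^\star+\eps$ with probability at least $1/2$.

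\begin{theorem}\label{theo:main}
There are absolute constants $c_2,C_2,\eps_0,s_0>0$ such that for all $\eps\le\eps_0$, $s\ge s_0$ and $m\ge1$,
\begin{equation}
c_2\min\Big\{\frac1{\eps^2},\frac{\sqrt s}{\eps},s^2\Big\}\ \le\ \mathcal N(\eps,s,m)\ \le\ C_2\min\Big\{\frac1{\eps^2},\frac{\sqrt{s\log(ms)}}{\eps},s^2\Big\}\,.
\end{equation}
The lower bound holds already with $n\le s^2/2$ variables.
\end{theorem}

\begin{proof}
The projected subgradient method gives the upper bound $\O(\eps^{-2})$.
Calls at $y=0$, with each $u_i$ running over the sums of two (possibly equal) coordinate vectors, determine all $C_i$ and $\B_i$. This gives $s^2$.
The middle term matters only when $s\le\eps^{-2}$.
In that case $s\le\sqrt s/\eps$, and we apply Theorem \ref{theo:rpds} with accuracy $\eps/2$ and Markov's inequality.

For the lower bound, take
\[
q=\Big\lfloor\min\Big\{\frac s2,\frac{c_1^2}{4\eps^2}\Big\}\Big\rfloor\,,\qquad T=\Big\lfloor\min\Big\{c_0q,\frac{c_1}{2\eps\sqrt q}\Big\}\Big\rfloor\,.
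\]
For suitable $\eps_0$ and $s_0$ we have $q\ge q_0$, $T\ge1$ and $c_1/(T\sqrt q)\ge2\eps$.
Since $f\ge0$ for \eqref{eq:hard}, we can pad the instance with zeros to $m$ blocks of size $s$.
By Theorem \ref{theo:lb}(i), a method as in the definition of $\mathcal N$ achieves $f(\hat y)\le\eps$ on this random instance with probability at least $0.495$.
The same is then true for some fixed value of its random seed.
By Theorem \ref{theo:lb}(ii), the method makes more than $(K-1)/3$ calls.
Finally, $K$ is of order $\min\{q^2,\sqrt q/\eps\}$, which is of order \eqref{eq:answer}.
\end{proof}

\begin{corollary}\label{cor:sdp}
Consider the problems \eqref{eq:SDP} with $\|c\|_2\le1$, $\|\B_iy\|\le\|y\|_2$, and an optimal solution in the unit ball.
The goal is to find, with probability at least $1/2$, a point with
\[
Ay=b\,,\qquad f(y)\le\eps\,,\qquad c^\top y\le p^\star+\eps\,.
\]
The lower bound of Theorem \ref{theo:main} holds for this task.
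The upper bound holds with an additional factor $\O(\log(1/\eps)\log\log(1/\eps))$.
\end{corollary}

\begin{proof}
For the lower bound, use \eqref{eq:hard} with $c=0$ and no equality constraints.

For the upper bound, put $D_p=\{y:Ay=b,\ \|y\|_2\le1,\ c^\top y\le p\}$.
To test a level $p$, run the method of Theorem \ref{theo:main} independently $J$ times on $D_p$, and accept if some output has $f(y)\le\eps$.
If $D_p$ is empty, reject.
A level $p\ge p^\star$ is rejected with probability at most $2^{-J}$.
Test $p=1$, and then bisect $[-1,1]$ until the interval has length at most $\eps$.
With $J=\O(\log\log(1/\eps))$, the probability that no level $p\ge p^\star$ is rejected is at least $1/2$.
In that case the last accepted point has the required properties.
\end{proof}

Table \ref{tab:comparison} collects the bounds.
The gain also shows in arithmetic cost.
Suppose that $m=1$, that a product and a projection cost $\O(s^2)$ operations, and that an eigendecomposition costs $\O(s^3)$.
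Then Theorem \ref{theo:products} gives $\Ot(s^3+s^{2.6}/\eps)$ operations, against $\Ot(s^3/\eps)$ for smoothing and $\Ot(s^2\eps^{-5/2})$ for the subgradient method.

\begin{table}[ht]
\caption{\small Complexity for \eqref{eq:EOP}, without logarithmic factors. Applying a matrix exponential to a vector counts as one call. The last column assumes $\|C_i\|\le1$.}
\label{tab:comparison}
\small
\begin{center}
\begin{tabular}{|l|c|c|}
\hline
Method&Calls&Products\\
\hline
Subgradient method \cite{nesterovbook}&$\eps^{-2}$&$\eps^{-5/2}$\\
\hline
Stochastic smoothing \cite{DE}&$\max\{\eps^{-2},\sqrt s/\eps\}$&--\\
\hline
Sketched exponentials \cite{BBN,CDST}&$\eps^{-2}$&$\eps^{-5/2}$\\
\hline
Smoothing, mirror-prox \cite{nesterov07,nemirovski04}&$s/\eps$&$s/\eps$\\
\hline
Reading all the data&$s^2$&$s^2$\\
\hline
RPDS&$s+\sqrt s/\eps$&$s+s^{3/5}/\eps$\\
\hline
Lower bound&\multicolumn{2}{c|}{$\min\{\eps^{-2},\sqrt s/\eps,s^2\}$}\\
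\hline
\end{tabular}
\end{center}
\end{table}

\section{Conclusion}

When evaluations dominate the cost, the best method for an SDP in nonsmooth form depends on the accuracy.
For $\eps\ge s^{-1/2}$, a plain subgradient method is optimal.
For $s^{-3/2}\le\eps\le s^{-1/2}$, RPDS is optimal up to a factor $\O(\sqrt{\log(ms)})$.
For $\eps\le s^{-3/2}$, no method saves more than a constant factor over reading all the data.

These are worst-case statements in an oracle model, and we have not tested RPDS numerically.
The lower bound uses of order $\min\{s^2,\eps^{-4}\}$ variables, and it does not cover methods that apply $\B^*$ to matrices of high rank at unit cost.
We do not know the complexity for $n\ll s^2$ or the optimal number of products.
We also do not know whether $\sqrt s/\eps$ can be reached from values and subgradients of $f$ alone.

\appendix
\section{Appendix}

\subsection{Rank-one primal-dual subgradient method}
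\label{app:rpds}

Fix an iteration $k$.
The multiplier $X$ and the point $x^{(k)}$ are determined before the $u_i$ are drawn, and $\E_k$ denotes the expectation over this draw.
We have $\E_kU=X$ and $\tr U=1$. Put
\[
S=M(y^{(k)})-t^{(k)}I=\Diag(S_1,\dots,S_m)\,,\qquad\Phi_k=\langle Z,S\rangle-\frac\rho4\|Z-U\|_*^2\,.
\]

\begin{lemma}\label{lem:gain}
In method \eqref{alg:rpds}, $\E_k\Phi_k\ge\beta^{-1}\log\langle X,\exp(\beta S)\rangle$.
\end{lemma}

\begin{proof}
Let $\Lambda=\lambda_{\max}(S)$. The perturbations are positive semidefinite, so $\Lambda\le\mu_j$.

\emph{First branch: $\mu_j<5\rho$.}
Here $Z_i=\lambda_iz_iz_i^\top$ with $z_i=((\mu_i)_+/\rho)^{1/2}v_i$.
This vector maximizes
\begin{equation}
\psi_i(z)=z^\top S_iz-\frac\rho2\|zz^\top-u_iu_i^\top\|_F^2=z^\top(S_i+\rho u_iu_i^\top)z-\frac\rho2\|z\|_2^4-\frac\rho2\,,
\end{equation}
as one sees by optimizing first the direction of $z$ and then its length.
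The matrices $z_iz_i^\top-u_iu_i^\top$ have rank at most two and $\sum_i\lambda_i=1$.
By Jensen's inequality, $\|Z-U\|_*^2\le2\sum_i\lambda_i\|z_iz_i^\top-u_iu_i^\top\|_F^2$. Hence
\begin{equation}\label{eq:Phi.psi}
\Phi_k\ge\sum_i\lambda_i\psi_i(z_i)\,.
\end{equation}
Since $\beta S_i\preceq\frac14I$, the vector $\tilde z_i=(I-\beta S_i)^{-1}u_i$ is well defined and has norm at most $4/3$. Therefore
\[
\frac\rho2\|\tilde z_i\tilde z_i^\top-u_iu_i^\top\|_F^2\le\frac\rho2\|\tilde z_i+u_i\|_2^2\,\|\tilde z_i-u_i\|_2^2\le\beta^{-1}\|\tilde z_i-u_i\|_2^2\,.
\]
Using $\beta S_i\tilde z_i=\tilde z_i-u_i$, and then $(1-r)^{-1}\ge\exp(r)$ for $r<1$, we get
\begin{equation}\label{eq:resolvent}
\beta\psi_i(\tilde z_i)\ge\tilde z_i^\top(\tilde z_i-u_i)-\|\tilde z_i-u_i\|_2^2=u_i^\top\tilde z_i-1\ge u_i^\top\exp(\beta S_i)u_i-1\,.
\end{equation}
As $\psi_i(z_i)\ge\psi_i(\tilde z_i)$, this yields
\begin{equation}\label{eq:pointwise}
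\Phi_k\ge\beta^{-1}\big(\langle U,\exp(\beta S)\rangle-1\big)\,.
\end{equation}

\emph{Second branch: $\mu_j\ge5\rho$.}
Here $\langle Z,S\rangle\ge2(\mu_j-\rho)$ and $\|Z-U\|_*\le3$. Thus
\begin{equation}\label{eq:switch}
\Phi_k\ge2\mu_j-\tfrac{17}4\rho\ge\mu_j+\tfrac34\rho\ge\max\{\Lambda,\,5.75\rho\}\,.
\end{equation}

If $\Lambda\ge5\rho$, every draw leads to the second branch, and $\Phi_k\ge\Lambda\ge\beta^{-1}\log\langle X,\exp(\beta S)\rangle$.
If $\Lambda<5\rho$, the right-hand side of \eqref{eq:pointwise} is at most $20\rho(\exp(1/4)-1)<5.75\rho$.
So \eqref{eq:pointwise} holds in both branches.
Taking $\E_k$ and using $r-1\ge\log r$ completes the proof.
\end{proof}

\paragraph{Proof of Theorem \ref{theo:rpds}.}
Let $y^\star$ solve \eqref{eq:EOP}. Put $x^\star=(y^\star,f^\star)$ and $\zeta=(\B^*(Z-U),\tr(U-Z))$.
The optimality condition for the projection in Step 2(a) and the definition in Step 2(e) give
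\begin{align*}
2\alpha\,(G,0)^\top(x^{(k)}-x^\star)&\le\|w^{(k)}-x^\star\|_2^2-\|x^{(k)}-x^\star\|_2^2\,,\\
2\alpha\,\zeta^\top(x^{(k)}-x^\star)&=\|x^{(k)}-x^\star\|_2^2-\|w^{(k+1)}-x^\star\|_2^2+\alpha^2\|\zeta\|_2^2\,.
\end{align*}
We have $\frac\alpha2\|\zeta\|_2^2\le\frac\rho4\|Z-U\|_*^2$ and $\E_k[(G,0)+\zeta]=\E_k(\B^*Z,1-\tr Z)$.
Since $Z\succeq0$ and $M(y^\star)\preceq f^\star I$,
\[
(\B^*Z,1-\tr Z)^\top(x^{(k)}-x^\star)=t^{(k)}-f^\star+\langle Z,S-M(y^\star)+f^\star I\rangle\ge t^{(k)}-f^\star+\langle Z,S\rangle\,.
\]
Add the first two relations, take expectations and sum over $k$. With $\|w^{(0)}-x^\star\|_2^2\le5$, we obtain
\begin{equation}\label{eq:primal}
\sum_{k=0}^{K-1}\E\big[t^{(k)}+\Phi_k-f^\star\big]\le\frac5{2\alpha}=\frac{10}\rho\,.
\end{equation}

Let $\Psi=\log\tr\exp$. By (F1) and Lemma \ref{lem:gain}, with $k$ running over epoch $e$,
\begin{align*}
\Psi(Y^{(e+1)})-\Psi(Y^{(e)})&\le\frac1\ell\sum_k\Big[\Psi\big(Y^{(e)}+\beta M(y^{(k)})\big)-\Psi(Y^{(e)})\Big]\\
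&\le\frac1\ell\sum_k\log\big\langle X,\exp(\beta M(y^{(k)}))\big\rangle\le\frac\beta\ell\sum_k\big[t^{(k)}+\E_k\Phi_k\big]\,.
\end{align*}
Now $\Psi(0)\le\log(ms)$. Also $Y^{(E)}=\beta E\,M(\overline y)$, so $\Psi(Y^{(E)})\ge\beta Ef(\overline y)$.
Summing over the epochs and using \eqref{eq:primal}, we find
\[
\E f(\overline y)-f^\star\le\frac{20\rho\ell\log(ms)+10/\rho}{K}\le\frac{20\sqrt{2\ell\log(2ms)}}{K}\,.
\]
This proves \eqref{eq:rate}. The term $s$ in the number of calls comes from rounding $K$ up to a multiple of $s$.\qed

\paragraph{Proof of Theorem \ref{theo:products}.}
We may now take $t_0=0$, so that $\|S\|\le4$ in every iteration. Note that $\rho<1$.
Fix $\delta\in(0,1/2)$ and replace Steps 2(c) and 2(d) by the following:
\begin{itemize}
\item Independently of the $u_i$, apply (F5) to $S+5I$ with $\theta=\rho/9$.
Let $v$ be the resulting vector and put $\mu=v^\top Sv+\rho$.
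Then $\mu\ge\Lambda$ with probability at least $1-\delta$.
\item If $\mu\ge5\rho$, let $Z$ be the block-diagonal part of $2vv^\top$.
\item Otherwise run the Chebyshev iteration for $(I-\beta S_i)z=u_i$ in all blocks at once, tuned to the spectral interval $[3/4,1+4\beta]$ and to accuracy $\delta$.
Let $z_i$ be the result, projected onto the ball of radius $2$, and put $Z_i=\lambda_iz_iz_i^\top$.
\end{itemize}
An iteration then costs $\O(\rho^{-1/2}\log(ms/\delta))$ products.

Condition on an outcome of the Lanczos method with $\mu\ge\Lambda$.
If $\mu\ge5\rho$, then \eqref{eq:switch} holds with $\mu$ in place of $\mu_j$, so $\Phi_k\ge\Lambda$ for every draw.
If $\mu<5\rho$, then $\Lambda<5\rho$ and $\|z_i-\tilde z_i\|_2\le\delta$.
The functions $\psi_i$ are $\O(1)$-Lipschitz on the ball of radius $2$, so \eqref{eq:Phi.psi} and \eqref{eq:resolvent} give \eqref{eq:pointwise} up to $\O(\delta)$.
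On the event $\mu<\Lambda$, both sides of the inequality in Lemma \ref{lem:gain} are $\O(1)$ in absolute value.
Hence that lemma, and with it \eqref{eq:rate}, holds up to an additive term $\O(\delta)$.

Take $\delta$ to be a small multiple of $\eps$, and $\ell=\lceil s^{4/5}\rceil$.
Then $\rho^{-1/2}=\Ot(s^{1/5})$, and $E=\Ot(1+s^{-2/5}/\eps)$ epochs suffice.
Each epoch costs $2s+\ell\cdot\Ot(s^{1/5})=\Ot(s)$ products.\qed

\subsection{Lower complexity bound}
\label{app:lb}

We begin with a covering bound that does not depend on the coefficients of a polynomial map.
This is why the queries need not be well conditioned.
The proof is Dudley's packing argument \cite{dudley}.

\begin{lemma}\label{lem:net}
For each $\kappa\in(0,1)$ there is a constant $C_\kappa$ with the following property.
If $\Theta:\R^\nu\to\R^d$ is a polynomial map of degree at most two, then the unit vectors in its image have a $\kappa$-net, consisting of unit vectors, of size at most $\exp(C_\kappa\nu)$.
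\end{lemma}

\begin{proof}
Take $N$ unit vectors in the image with pairwise distances at least $\kappa$.
The inner products of a standard Gaussian vector with two of them have opposite signs with probability at least $\kappa/\pi$.
Let $l=\nu+\lceil(2\pi/\kappa)\log N\rceil$, so that $\binom N2\exp(-l\kappa/\pi)<1$.
By the union bound, there are vectors $\eta_1,\dots,\eta_l$ for which the polynomials $\eta_j^\top\Theta(\cdot)$ realize $N$ distinct sign vectors in $\{-1,1\}^l$.
By (F4), the number $x=\nu^{-1}\log N$ satisfies $x\le\log(8\mathrm e(2+2\pi x/\kappa))$.
Hence $x\le C_\kappa$. A maximal separated set is the required net.
\end{proof}

From now on $\kappa=1/224$, $c_0=\min\{\kappa/2,\kappa^2/(12C_\kappa)\}$ and $h=\lfloor c_0q\rfloor$. Thus $K=hT\le d/4$.
We take $q_0$ large enough for the estimates below, and in particular so that $d/(2000T)\ge4$.
The letters $c$ and $C$ denote positive absolute constants that may change from line to line.

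\paragraph{Revealing the matrix.}
We simulate the method by steps $k=0,\dots,K-1$.
Step $k$ is a \emph{right step} if $3$ divides $k$, and it then asks for $Hy_k$ with $y_k\in\R^n$.
Otherwise it is a \emph{left step}, and it asks for $H^\top z_k$ with $z_k\in\R^{q\times q}$ of rank at most one.
By \eqref{eq:hard} and \eqref{eq:hard.prop}, three steps answer a call, also in the stronger form described in Theorem \ref{theo:lb}.
After the last call we submit $\hat y$ in a right step, and we fill any remaining steps with zero queries.

We construct subspaces $W_k\subset\R^d$ and $V_k\subset\R^n$ of codimension $k$, starting from the whole spaces.
Let $P_k$ and $P_k'$ be the orthogonal projectors onto them, and put $H_k=P_kHP_k'$.
In each step $W_{k+1}=W_k\cap u_k^\perp$ and $V_{k+1}=V_k\cap v_k^\perp$, where the vectors are defined in the following order:
\begin{itemize}
\item left step: $u_k=\dfrac{P_kz_k}{\|P_kz_k\|_2}$,\quad $g_k=H_k^\top u_k$,\quad $v_k=\dfrac{g_k}{\|g_k\|_2}$,\quad $\xi_k=P_{k+1}H_kv_k$;
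\item right step: $v_k=\dfrac{P_k'y_k}{\|P_k'y_k\|_2}$,\quad $\xi_k=H_kv_k$,\quad $u_k=\dfrac{\xi_k}{\|\xi_k\|_2}$,\quad $g_k=P_{k+1}'H_k^\top u_k$.
\end{itemize}
If the projected query is zero, we replace $z_k$ or $y_k$ in these formulas by the first coordinate vector with nonzero projection.
Coordinate vectors of $\R^d$ have rank one.
In all cases the query of step $k$ is orthogonal to $W_{k+1}$, respectively $V_{k+1}$, and
\begin{equation}\label{eq:split}
H_k=u_kg_k^\top+\xi_kv_k^\top+H_{k+1}\,.
\end{equation}

Let $\F_k$ be generated by $(g_j,\xi_j)_{j<k}$, and let $\E_k$ be the corresponding conditional expectation.
By \eqref{eq:split} and induction, $\F_k$ determines $H-H_k$, hence all earlier answers, hence the query of step $k$.
Say that a vector is \emph{Gaussian in} a subspace if it is centered normal and its covariance is $1/d$ times the projector onto that subspace.
Given $\F_k$, the map $H_k:V_k\to W_k$ has independent centered normal entries of variance $1/d$ in any orthonormal bases.
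This follows by induction from rotation invariance, because a step removes one row and one column, each in a direction that is fixed before it is looked at.
In particular, given $\F_k$:
\begin{itemize}
\item in a left step, $g_k$ is Gaussian in $V_k$, $\xi_k$ is Gaussian in $W_k^\circ:=W_{k+1}$, and the two are independent;
\item in a right step, $\xi_k$ is Gaussian in $W_k^\circ:=W_k$.
\end{itemize}
The space $W_k^\circ$ is determined by $\F_k$, and its dimension $d_k\ge d/2$ is deterministic.
By (F3) and $3\le n-d\le d/(2000T)$, a left step satisfies
\begin{equation}\label{eq:ratios}
\E_k\frac{\|\xi_k\|_2^2}{\|g_k\|_2^2}=\frac{d-k-1}{n-k-2}\le1\,,\qquad\E_k\frac{\|g_k\|_2^2}{\|\xi_k\|_2^2}=\frac{n-k}{d-k-3}\le1+\frac1{500T}\,.
\end{equation}

\paragraph{A dual certificate.}
We look for a short vector that is orthogonal to $H\hat y$ and correlated with $r_0$.
Define $J_0=I$ and
\[
J_{k+1}=J_k\Big(P_{k+1}-\frac{u_k\xi_k^\top}{\|g_k\|_2}\Big)\ \text{ in a left step}\,,\qquad J_{k+1}=J_kP_{k+1}\ \text{ in a right step}\,.
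\]
Then $H^\top J_k=H_k^\top$ for all $k$.
Indeed, in a left step \eqref{eq:split} gives $H_k^\top P_{k+1}=v_k\xi_k^\top+H_{k+1}^\top$ and $H_k^\top u_k=\|g_k\|_2v_k$.
In a right step it gives $H_k^\top P_{k+1}=H_{k+1}^\top$.

Next define vectors $\phi_k\in W_k$, starting from $\phi_0=r_0$.
Let $a_k=u_k^\top\phi_k$ in a left step and $a_k=0$ in a right step, so that $a_k$ is determined by $\F_k$. Put
\begin{equation}\label{eq:phi}
\omega_k=\frac{a_k\|g_k\|_2+\xi_k^\top\phi_k}{\|\xi_k\|_2^2}\,,\qquad\phi_{k+1}=\phi_k-a_ku_k-\omega_k\xi_k\,,\qquad r_k=J_k\phi_k\,.
\end{equation}
Write $\hat\xi_k=\xi_k/\|\xi_k\|_2$.
The vector $\phi_k-a_ku_k$ is the projection of $\phi_k$ onto $W_k^\circ$.
We obtain $\phi_{k+1}$ from it by replacing its coordinate along $\hat\xi_k$ by $-a_k\|g_k\|_2/\|\xi_k\|_2$. Consequently
\begin{align}
\|\phi_{k+1}\|_2^2&=\|\phi_k\|_2^2-(\hat\xi_k^\top\phi_k)^2+a_k^2\Big(\frac{\|g_k\|_2^2}{\|\xi_k\|_2^2}-1\Big)\,,\label{eq:energy}\\
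r_{k+1}&=J_k(\phi_{k+1}+a_ku_k)=r_k-\omega_kJ_k\xi_k\,.\label{eq:r}
\end{align}
Since $\hat y$ is orthogonal to $V_K$, we also have
\begin{equation}\label{eq:orth}
r_K^\top H\hat y=\phi_K^\top H_K\hat y=0\,.
\end{equation}

The sum of the $a_k^2$ measures the progress of the method.
With unrestricted queries one could have $a_k^2=\|\phi_k\|_2^2$ in every left step.
The next lemma is the only place where the rank of the queries is used.

\begin{lemma}\label{lem:window}
Let $\mathcal I=\{k_0,\dots,k_0+h-1\}$ be a fixed window of steps.
With probability at least $1-C\exp(-cd)$,
\begin{equation}\label{eq:window}
\sum_{k\in\mathcal I}a_k^2\le5\|\phi_{k_0}\|_2^2\,.
\end{equation}
\end{lemma}

\begin{proof}
Let $\mathcal L$ be the set of left steps in $\mathcal I$.
Let $U$ and $\Xi$ be the matrices with columns $u_k$ and $\xi_k$, $k\in\mathcal L$.
We first show that, with the stated probability,
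\begin{equation}\label{eq:incoherent}
\|U^\top\Xi\|\le\tfrac1{32}\,,\qquad\|\xi_k\|_2\ge\tfrac12\ \text{ and }\ \|g_k\|_2\le2\quad\text{for all }k\in\mathcal L\,.
\end{equation}
The last two bounds are standard chi-square tail estimates, because $d_k\ge d/2$ and $n\le2d$.

For the first bound, add to each $\xi_k$ a conditionally independent vector that is Gaussian in $(W_k^\circ)^\perp$, and call the sum $\gamma_k$.
Given the past, $\gamma_k$ is Gaussian in $\R^d$.
So the $\gamma_k$, $k\in\mathcal I$, are independent of each other and of $\F_{k_0}$.
Let $\Gamma$ have the columns $\gamma_k$, $k\in\mathcal L$.

The vectors $u_k$, $k\in\mathcal I$, are the Gram--Schmidt orthonormalization of the vectors $P_{k_0}z_k$ (left steps) and $P_{k_0}\gamma_k$ (right steps).
Their span therefore lies in the image of the map
\[
\Theta(R_1,R_2,t)=P_{k_0}\Big(R_1R_2^\top+\sum_{k\in\mathcal I\setminus\mathcal L}t_k\gamma_k\Big)\,,\qquad R_1,R_2\in\R^{q\times h}\,.
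\]
This map is independent of $\Gamma$. It has degree two and at most $2qh+h\le3c_0d$ variables.
Condition on $\Theta$. Lemma \ref{lem:net} gives a $\kappa$-net of size at most $\exp(\kappa^2d/4)$.
We have $(h+1)/q\le\kappa$ for large $q$.
So by (F2), each point $x$ of the net satisfies $\|\Gamma^\top x\|_2\le2\kappa$ except with probability $\exp(-\kappa^2d/2)$.
Also $\|\Gamma\|\le3$ except with probability $\exp(-d/2)$.
Outside these events, $\|\Gamma^\top x\|_2\le5\kappa$ for every unit vector $x$ in the image of $\Theta$. Hence $\|U^\top\Gamma\|\le5\kappa$.

For $i,j\in\mathcal L$, the entry $u_j^\top\xi_i=u_j^\top P_{i+1}\gamma_i$ equals $u_j^\top\gamma_i$ if $j>i$, and it is zero if $j\le i$.
So $U^\top\Gamma-U^\top\Xi$ consists of the entries $u_j^\top\gamma_i$ with $j\le i$.
There are at most $h^2$ of them.
They are independent centered normal variables of variance $1/d$, because the $u_j$ with $j\le i$ are orthonormal and are determined before $\gamma_i$.
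By (F2), $\|U^\top\Gamma-U^\top\Xi\|_F\le2\kappa$ except with probability $\exp(-\kappa^2d/2)$.
Since $7\kappa=1/32$, this proves \eqref{eq:incoherent}.

Now assume \eqref{eq:incoherent}, and let $a=(a_k)_{k\in\mathcal L}$ and $\omega=(\omega_k)_{k\in\mathcal L}$.
Summing \eqref{eq:energy} over $\mathcal I$ gives $\sum_{k\in\mathcal I}(\hat\xi_k^\top\phi_k)^2\le\|\phi_{k_0}\|_2^2+16\|a\|_2^2$.
By \eqref{eq:phi}, $|\omega_k|\le8|a_k|+2|\hat\xi_k^\top\phi_k|$ for $k\in\mathcal L$. Therefore
\[
\|\omega\|_2\le16\|a\|_2+2\|\phi_{k_0}\|_2\,.
\]
For $j\in\mathcal L$, expand $\phi_j$ from $\phi_{k_0}$ by \eqref{eq:phi}.
The vector $u_j$ is orthogonal to every earlier $u_i$, to $\xi_i$ for every earlier right step $i$, and to $\xi_i$ for every left step $i\ge j$.
Hence $a=U^\top\phi_{k_0}-U^\top\Xi\,\omega$.
It follows that $\|a\|_2\le\frac{17}{16}\|\phi_{k_0}\|_2+\frac12\|a\|_2$, which implies \eqref{eq:window}.
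\end{proof}

Put $\pi_k=\prod_{j<k}(1-1/d_j)$. For $k\le K$ we have $1\ge\pi_k\ge1-2K/d\ge1/2$.

\begin{lemma}\label{lem:certificate}
With probability at least $0.9$, the vector $r=r_K/\pi_K$ satisfies $\|r\|_2\le C\sqrt T$ and $r^\top r_0\ge1/2$.
\end{lemma}

\begin{proof}
\emph{The total progress.}
Let $\sigma$ be the first $k<K$ with $\|\phi_k\|_2^2>100$ or $\sum_{j\le k}a_j^2>500T$, and let $\sigma=K$ if there is none.
This is a stopping time, and $\sum_{k<\sigma}a_k^2\le500T$.
By \eqref{eq:energy} and \eqref{eq:ratios},
\[
\E\|\phi_\sigma\|_2^2\le1+\frac1{500T}\,\E\sum_{k<\sigma}a_k^2\le2\,.
\]
So $\|\phi_\sigma\|_2^2>100$ has probability at most $0.02$.
Split the $K$ steps into $T$ consecutive windows.
If $\sigma<K$ and $\|\phi_\sigma\|_2^2\le100$, then $\sum_{j\le\sigma}a_j^2>500T$ while $\|\phi_j\|_2^2\le100$ for all $j\le\sigma$.
In that case \eqref{eq:window} fails for one of the windows. Hence
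\begin{equation}\label{eq:sigma}
\P(\sigma<K)\le0.02+CT\exp(-cd)\le0.03\,.
\end{equation}

\emph{Linear images of the certificate.}
Fix a deterministic matrix $Q$ with $d$ columns and $\|Q\|_F=1$.
In a right step, $\|QJ_{k+1}\|_F\le\|QJ_k\|_F$.
In a left step, the symmetry of $\xi_k$ and \eqref{eq:ratios} give
\[
\E_k\|QJ_{k+1}\|_F^2=\|QJ_kP_{k+1}\|_F^2+\|QJ_ku_k\|_2^2\ \E_k\frac{\|\xi_k\|_2^2}{\|g_k\|_2^2}\le\|QJ_k\|_F^2\,.
\]
Let $\sigma'$ be the minimum of $\sigma$ and the first $k$ with $\|QJ_k\|_F>10$.
The maximal inequality for nonnegative supermartingales gives $\P(\sigma'<\sigma)\le0.01$.

We have $\omega_k\xi_k=\big(a_k\|g_k\|_2/\|\xi_k\|_2+\hat\xi_k^\top\phi_k\big)\hat\xi_k$.
Given $\F_k$, the vector $\hat\xi_k$ is uniform on the unit sphere of $W_k^\circ$ and is independent of the first summand.
Its odd moments vanish, and $\E_k[(\hat\xi_k^\top x)^2(\hat\xi_k^\top x')^2]\le3\|x\|_2^2\|x'\|_2^2/d_k^2$ for all $x,x'$. Hence
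\begin{equation}\label{eq:moments}
\E_k[\omega_k\xi_k]=\frac{\phi_k-a_ku_k}{d_k}\,,\qquad\E_k\|\omega_kQJ_k\xi_k\|_2^2\le\|QJ_k\|_F^2\Big(\frac{2a_k^2}{d_k}+\frac{3\|\phi_k\|_2^2}{d_k^2}\Big)\,.
\end{equation}
Put $\chi_k=\omega_k\xi_k-\E_k[\omega_k\xi_k]$.
Then \eqref{eq:r} reads $r_{k+1}=(1-1/d_k)r_k+a_kJ_ku_k/d_k-J_k\chi_k$, so
\[
Q\Big(\frac{r_{\sigma'}}{\pi_{\sigma'}}-r_0\Big)=\sum_{k<\sigma'}\frac{a_k\,QJ_ku_k}{d_k\pi_{k+1}}-\sum_{k<\sigma'}\frac{QJ_k\chi_k}{\pi_{k+1}}\,.
\]
By the Cauchy--Schwarz inequality, the first sum has norm at most $\frac{40}d\sqrt{500TK}\le C\sqrt{T/d}$.
The second sum is a stopped martingale.
By \eqref{eq:moments}, its expected squared norm is at most $C(T/d+K/d^2)\le CT/d$.
We apply Markov's inequality and recall the bound on $\P(\sigma'<\sigma)$.
Outside the event $\sigma<K$ and a further event of probability at most $0.02$, we obtain
\begin{equation}\label{eq:Q}
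\|Q(r-r_0)\|_2\le C\sqrt{T/d}\,.
\end{equation}

\emph{Two choices of $Q$.}
For $Q=I/\sqrt d$, inequality \eqref{eq:Q} gives $\|r\|_2\le1+C\sqrt T$.
For $Q=r_0^\top$, it gives $r^\top r_0\ge1-C\sqrt{T/d}$. This is at least $1/2$ for large $q$, because $T/d\le c_0/q$.
By \eqref{eq:sigma}, both bounds hold with probability at least $0.93$.
\end{proof}

\paragraph{Proof of Theorem \ref{theo:lb}.}
(i) By (F2), $\|H\|\le4$ except with probability $\exp(-d/2)$.
In that case $\|\B y\|\le\frac14\|Hy\|_2\le\|y\|_2$.
The point $y^\star=\tau H^\top(HH^\top)^{-1}r_0$ satisfies $M(y^\star)=0$. By (F3),
\[
\E\|y^\star\|_2^2=\frac{\tau^2d}{n-d-1}\le4000\,T\tau^2=0.004\,.
\]
So $y^\star\in D$ with probability at least $0.996$, and then $f^\star=0$ because $f\ge0$.

(ii) On the event of Lemma \ref{lem:certificate}, relation \eqref{eq:orth} gives
\[
\|H\hat y-\tau r_0\|_2\ge\frac{|r^\top(H\hat y-\tau r_0)|}{\|r\|_2}=\frac{\tau\,r^\top r_0}{\|r\|_2}\ge\frac{\tau}{2C\sqrt T}=\frac1{2000\,C\,T}\,.
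\]
The claim now follows from \eqref{eq:hard.prop}.\qed

\end{document}
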